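\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Adv}{\mathrm{Adv}}

\title{Almost orthonormal bases up to the computational threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost orthonormal bases of polynomials give a direct route to low-degree lower bounds under a planted distribution. Carpentier, Giancola, Giraud and Verzelen constructed such a basis for hidden subcliques, stochastic block models and seriation. Their main theorem requires the signal-to-noise ratio $s$, and the contrast between edge probabilities, to be smaller than a large inverse power of the degree.

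In this work, we remove the loss in $s$ and locate the point where almost orthonormality breaks down. For hidden subcliques, their basis is almost orthonormal up to $s=e^{-1/2}$ and up to degree of order $\log^2n$, and neither limit can be improved. For block models, their basis fails at every constant $s$. A recentered basis, however, is almost orthonormal exactly up to the Kesten--Stigum threshold $s=1$, at polynomial degree and at every sparsity. For seriation, we place the threshold between $0.9$ and $1$. All results hold both for independent labels and for labels given by a random permutation, and they are not restricted to invariant polynomials. As applications, we show that no function of the labels can be estimated at low degree, and we compute the exact limit of the advantage in the complex testing problems of that paper.
\end{abstract}

\section{Introduction}

Many inference problems on random graphs can be solved by exhaustive search at signal levels where no efficient procedure is known. A standard way to support the existence of such a gap is to prove that all polynomials of degree $D\gtrsim\log n$ in the data fail~\cite{HS17,SW22,Wein25}. These low-degree (LD) lower bounds are unconditional statements about polynomials, although their interpretation as computational hardness remains heuristic~\cite{Mao26}. They are simple to derive when an orthonormal basis of polynomials is at hand. Under a planted distribution there is usually no explicit one, and Carpentier, Giancola, Giraud and Verzelen~\cite{CGGV} proposed to use an \emph{almost} orthonormal basis instead. The price is a signal condition that misses the computational threshold by a power of $D$. Removing this loss, and allowing a large contrast between edge probabilities, are the two problems left open in~\cite[Section 7.2]{CGGV}.

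We work with the models of~\cite{CGGV}. Let $q\in(0,1/2]$ and let $\Theta$ be a symmetric $n\times n$ matrix. Given labels $z\in[n]^n$, the entries $(Y^\star_{ij})_{i<j}$ of the adjacency matrix are independent Bernoulli variables with parameters $q+\Theta_{z_iz_j}$. Under \emph{independent sampling}, the labels are independent and uniform. Under \emph{permutation sampling}, $z$ is a uniform permutation. With $\lambda\in(0,1-q]$ and $k\in[n]$, the two schemes and the following three matrices give six models.
\begin{itemize}
\item[(HS)] \textbf{Hidden subclique.} $\Theta_{xy}=\lambda\1\{x\le k,\ y\le k\}$.
\item[(SBM)] \textbf{Stochastic block model.} $\Theta_{xy}=\lambda\1\{\lceil x/k\rceil=\lceil y/k\rceil\}$, where $k$ divides $n$.
\item[(TS)] \textbf{T\oe plitz seriation.} $\Theta_{xy}=\lambda\1\{|x-y|\le k/2\}$, where $k$ is even.
\end{itemize}
The signal-to-noise ratio $s$, defined in Section~\ref{s:set}, is close to $\lambda k/\sqrt{nq(1-q)}$ when $\lambda k\ll nq$ and $k$ is large. The main theorem of~\cite{CGGV} establishes almost orthonormality when
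\begin{equation}\label{eq:old}
\frac kn\vee\frac{\lambda k}{\sqrt{nq}}\vee\frac\lambda q\le D^{-c_0}
\end{equation}
for a large constant $c_0$.

\subsubsection*{Our contributions.}
\begin{enumerate}
\item We prove almost orthonormality for $s\le e^{-1/2}$ in (HS), $s\le1$ in (SBM), and $s\le0.9$ in (TS), under both sampling schemes (Theorem~\ref{thm:main}). The ratio $\lambda/q$ need not be small. In (SBM) with $n^{1/2+\delta_0}\le k\le n/2$, there is no condition on $\lambda/q$, and $D$ can be as large as $n^{\delta_0/12}$.
\item We prove converses (Theorem~\ref{thm:sharp}). The constants $e^{-1/2}$ and $1$ are optimal, and the constant $0.9$ cannot be raised above $1$. In (SBM) and (TS), the basis of~\cite{CGGV} has to be modified: no renormalization makes it almost orthonormal at a constant $s$.
\item We deduce an LD lower bound for estimating an arbitrary function of $z$ (Theorem~\ref{thm:est}), and the exact limit of the advantage for complex testing in all six models (Theorem~\ref{thm:test}).
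\end{enumerate}

\subsubsection*{A glimpse at the proof.}
The argument of~\cite{CGGV} bounds each entry of the Gram matrix, and then pays a power of $D$ for every edge by which two graphs differ. We bound the quadratic form directly. We expand a polynomial in the conditionally centered edge variables, and show that each random coefficient is close to the corresponding coefficient in the basis. The error is a sum over rooted graphs, which we cut into trees. Trees are summed with their generating function, at no cost per edge. Powers of $D$ are paid only for roots and for surplus edges, and both come with a small factor.

\subsection{Related literature}

\subsubsection*{Almost orthonormal bases.}
Nearly orthogonal families indexed by graphs appear in~\cite{MW25,KMW24}. The centering of each connected component is due to~\cite{MW25,CGGV}. The closest later work is~\cite{CGV25}, which treats (SBM) with independent labels and normalizes each monomial by its second moment, an idea that we borrow. That paper also covers $k<\sqrt n$ with $\lambda\gg\sqrt q$, which we do not. Its condition, like those of the extensions to clustering~\cite{CV26a,CV26b}, loses a power of $D$.

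\subsubsection*{Sharp LD thresholds.}
The constants $e^{-1/2}$ and $1$ were predicted by message passing~\cite{DM15,DKMZ}. For independent labels, LD lower bounds for recovery at these constants are due to Sohn and Wein~\cite{SoW25} and to Chin, Mossel, Sohn and Wein~\cite{CMSW}. Skeja, Guti\'errez Espinoza, Skerman and Wein~\cite{SGSW} obtain a sharp threshold for testing the number of planted communities. These works construct a dual certificate for one target, and do not give two-sided bounds on the Gram matrix. For permutation sampling, the bounds of~\cite{CGGV,EGV25} lose logarithmic factors.

\subsubsection*{Tools.}
Our expansion is of the Hoeffding type used for generalized $U$-statistics~\cite{JN91}. Expanding in the noise and the labels is also the starting point of~\cite{SoW25}. Sorting graphs by their excess is classical, and is used for LD bounds in~\cite{SoW25,Li26}. Centering edges at the mean density is standard in detection~\cite{HS17}.

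\subsection{Organization of the manuscript}
Section~\ref{s:set} fixes the setting. Section~\ref{s:basis} states the results on almost orthonormality, and Section~\ref{s:LD} their statistical consequences. Section~\ref{s:graph} introduces the graph notions used in Section~\ref{s:core}, which proves the central estimate. Appendix~\ref{a:gen} turns this estimate into a theorem for arbitrary $\Theta$. The other appendices treat the six models.

\section{Setting}\label{s:set}

Let $\rho=k/n$ in (HS) and (SBM), and $\rho=(k+1)/n$ in (TS). We assume $\rho<1$. Unless stated otherwise, the \emph{reference density} is
\[
q_0=q\ \text{ in (HS)},\qquad q_0=q+\lambda\rho\ \text{ in (SBM) and (TS)}.
\]
We set
\[
\sigma^2=q_0(1-q_0),\qquad X_{ij}=\frac{Y^\star_{ij}-q_0}{\sigma},\qquad w=\frac\lambda\sigma,\qquad L=\frac\lambda{\sigma^2},\qquad s=w\rho\sqrt n .
\]
In (SBM), $s=1$ is the Kesten--Stigum threshold. Given $z_i=x$ and $z_j=y$, the mean and variance of $X_{ij}$ are
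\begin{equation}\label{eq:Wv}
W(x,y)=\frac{q+\Theta_{xy}-q_0}\sigma,\qquad v(x,y)=1+\frac{1-2q_0}\sigma W(x,y)-W(x,y)^2 .
\end{equation}
We write $\E$ for the expectation in the model at hand and $\tE$ for the expectation under independent sampling. The average of a function $\varphi$ over $[n]$ is $\av\varphi$, and $(n)_m=n!/(n-m)!$. The letter $c$ denotes numerical constants, which may change from line to line. Asymptotic statements refer to the following regime, in which $w$ and $\rho$ are $O(n^{-\delta_0})$.

\begin{condition}\label{c:reg}
The numbers $s>0$ and $\delta_0>0$ are fixed, $n\to\infty$, $n^{1/2+\delta_0}\le k\le n^{1-\delta_0}$, and $q\ge1/n$.
\end{condition}

\subsection{Estimation}
For a function $x=x(z)$ of the labels, let $\mathrm{MMSE}_{\le D}(x)=\inf_{\deg f\le D}\E[(f-x)^2]$, where $f$ is a polynomial in $Y^\star$. Constant polynomials achieve $\Var(x)$.

\subsection{Complex testing}
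The alternative $H_1$ of~\cite{CGGV} involves a region $J\subset[n]$, independent of $z$. It is $[k]$ in (HS), a uniformly chosen block in (SBM), and $\{x:|x-l|\le k/2\}$ with $l$ uniform on $[n]$ in (TS). Each node with $z_i\in J$ is \emph{erased} independently with probability $\epsilon$. Pairs containing an erased node have edge probability $q$. The null hypothesis is the unaltered model, and
\[
\Adv_{\le D}=\sup_{\deg f\le D}\frac{\E_{H_1}[f]}{\sqrt{\E[f^2]}} .
\]

\section{Almost orthonormal polynomials}\label{s:basis}

\subsection{The basis}
A graph $S$ on $[n]$ is identified with its set of edges, and $V(S)$ is the set of their endpoints. We write $X^S=\prod_{ij\in S}X_{ij}$, $W^S=\prod_{ij\in S}W(z_i,z_j)$, and similarly $v^S$. For $|S|\le D$, define
\[
\Phi_S=\prod_{C}\big(X^C-\E[X^C]\big),\qquad \nu_S=\E[v^S],
\]
where $C$ ranges over the connected components of $S$. The $\Phi_S$ are unitriangular with respect to the monomials $X^S$, so they form a basis of the polynomial functions of degree at most $D$. We write $\widetilde\Phi_S$ for the same product with $\tE$ in place of $\E$. A family $(F_S)_{|S|\le D}$ is \emph{$\eta$-orthonormal} if, for every vector $a$,
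\begin{equation}\label{eq:AO}
(1-\eta)\|a\|_2^2\le\E\Big[\Big(\sum_Sa_SF_S\Big)^2\Big]\le(1+\eta)\|a\|_2^2 .
\end{equation}

When $q_0=q$, the polynomial $\Psi_G$ of~\cite{CGGV} is $N_G^{-1/2}\sum_S\Phi_S$, where the sum runs over the $N_G$ copies of the template $G$. The same is true of their $\Psi^{(1,2)}_G$, with copies rooted at nodes $1$ and $2$. Hence \eqref{eq:AO} for $(\Phi_S)$ implies the same inequalities for both of their invariant bases.

\subsection{Main result}
Let $s_*=e^{-1/2}$ in (HS), $s_*=1$ in (SBM), and $s_*=0.9$ in (TS).

\begin{theorem}\label{thm:main}
There is a numerical constant $c$ such that the following holds in all six models. Let $D\ge2$ and $s\le s_*$. Each statement is valid provided that its $\eta$ is at most $1/2$.
\begin{itemize}
\item[(a)] The family $(\Phi_S)$ is $\eta$-orthonormal, with
\[
\eta^2=cD^{11}(w+\rho)\exp\big(4\sqrt D\,[s+\log(1+L)]\big).
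\]
\item[(b)] In (SBM) with $4D^2\le k\le n/2$, the family $(\Phi_S/\sqrt{\nu_S})$ is $\eta$-orthonormal, with $\eta^2=cD^{11}w$.
\item[(c)] The family $(\Phi_S)$ satisfies the lower bound in \eqref{eq:AO}, with $\eta^2=cD^{11}(w+\rho)$ in (HS), and with $\eta^2=cD^{11}(w+\rho+\rho L)$ in (SBM) and (TS).
\end{itemize}
The same statements hold with $\widetilde\Phi_S$ in place of $\Phi_S$.
\end{theorem}

Under Condition~\ref{c:reg} with $\lambda=O(q)$, part (a) gives a polynomially small $\eta$ for all $D$ up to a small multiple of $\log^2n$. Part (c), which is the half needed for LD lower bounds, then reaches $D=n^{\delta_0/12}$. Since $w=s\sqrt n/k$ in (SBM), part (b) reaches the same degree whenever $n^{1/2+\delta_0}\le k\le n/2$. This includes two communities, bounded average degree, and the critical point $s=1$.

At small $s$, the proof also applies without recentering.

\begin{proposition}\label{prop:raw}
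Take $q_0=q$ in any of the six models. Let $D\ge2$, $n\ge12D$ and $\eta^2=cD^{11}(w+s^2)\le1/4$. Then $(\Phi_S/\sqrt{\nu_S})$ is $\eta$-orthonormal.
\end{proposition}

This replaces $\lambda/q$ by $\lambda/\sqrt q$ in \eqref{eq:old} and drops the condition on $k/n$. Moreover $|v-1|\le L$, so $|\nu_S-1|\le2DL$ when $DL\le1$. The proposition therefore contains Theorems 3.4 and 3.6 of~\cite{CGGV}.

\subsection{Sharpness}
We say that a family \emph{blows up} if $\E[(\sum a_SF_S)^2]/\|a\|_2^2\to\infty$ along some sequence of permutation-invariant vectors $a$. The corresponding invariant basis then fails to be almost orthonormal as well.

\begin{theorem}\label{thm:sharp}
Assume Condition~\ref{c:reg}, with either sampling scheme. There is a constant $C_s$ such that the following holds.
\begin{itemize}
\item[(a)] In (HS), $(\Phi_S)$ blows up if $s>e^{-1/2}$ and $D\ge C_s\log n$.
\item[(b)] In (HS), $(\Phi_S)$ blows up for every $s>0$ if $D\ge C_s\log^2n$.
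\item[(c)] In (SBM) and (TS), $(\Phi_S)$ blows up if $s>1$ and $D\ge C_s\log n$. So does $(\Phi_S/\sqrt{\nu_S})$ in (SBM).
\item[(d)] In (SBM) and (TS), let $s\le s_*$ and $\lambda\le q$. The correlation between the polynomials $\Psi_G$ of~\cite{CGGV} indexed by an edge and by a path with two edges tends to $2s/\sqrt{1+4s^2}$.
\end{itemize}
\end{theorem}

Correlations do not depend on the normalization. Part (d) thus explains why we move the reference density from $q$ to $q+\lambda\rho$.

\section{Main low-degree bounds}\label{s:LD}

\subsection{Estimation problem}
\begin{theorem}\label{thm:est}
In each of the three cases of Theorem~\ref{thm:main}, every function $x$ of the labels satisfies
\[
\mathrm{MMSE}_{\le D}(x)\ge(1-\eta^2)\Var(x).
\]
\end{theorem}

For independent labels and the usual one-node or two-node targets, these thresholds in (HS) and (SBM) are those of~\cite{SoW25,CMSW}. Under \eqref{eq:old}, a more precise bound for $x=\1\{\Theta_{z_1z_2}\ne0\}$ is given in~\cite{CGGV}. The point of Theorem~\ref{thm:est} is that the target may depend on all $n$ labels, under either sampling scheme.

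\subsection{Complex testing problem}
\begin{theorem}\label{thm:test}
Assume Condition~\ref{c:reg} with $s<s_*$ and $\lambda\le q$. Suppose that $\epsilon k/\sqrt n\to\kappa\in[0,\infty)$, and that $D\to\infty$ with $D\le n^{\delta_0/12}$. Then, in all six models,
\[
\Adv^2_{\le D}\longrightarrow e^{\kappa^2\Lambda(s)},\qquad
\Lambda(s)=\begin{cases}\displaystyle\sum_{m\ge2}\frac{m^m}{m!}s^{2m-2}&\text{in (HS)},\\[3mm] e^{s^2}-1+s^2&\text{in (SBM) and (TS)}.\end{cases}
\]
\end{theorem}

In comparison, \cite[Theorem 4.2]{CGGV} gives $\Adv_{\le D}\to1$ when $s$ and $s\epsilon k/\sqrt n$ are both at most a large inverse power of $D$. The proof also identifies the useful statistics. In (HS) all trees contribute, and $\Lambda$ diverges as $s\uparrow e^{-1/2}$. In (SBM) and (TS) only stars contribute.

\section{Graph definitions}\label{s:graph}

In Sections~\ref{s:graph} and~\ref{s:core} and in Appendix~\ref{a:gen}, the matrix $\Theta$ and the density $q_0\in(0,1)$ are arbitrary, and $w$ is any upper bound on $|W|$. We let $W$ be defined on $\cX\times\cX$, where $\cX\supset[n]$ is finite. Averages are always taken over $[n]$, and $\cX=[n]$ except in the proof of Theorem~\ref{thm:test}.

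\subsection{Roots, pieces and branches}
For a nonempty set $R\subset[n]$ of \emph{roots}, let $\cF(R)$ be the collection of graphs $F$ such that $|F|\le D$, $R\subset V(F)$, and every component of $F$ meets $R$. For $x\in\cX^R$, let $t_F^R(x)$ be the average of $W^F$ when $z_R=x$ and the other labels are independent and uniform.

Cutting $F$ at the roots splits it into \emph{pieces}: these are the classes of the equivalence relation on edges generated by sharing a non-root node. A \emph{leg} is a pair $(r,e)$ with $r\in R$ and $r\in e\in F$. A \emph{branch} is a piece that is a tree with a single leg. We write $m_r$ for the number of branches at $r$. The union of the other pieces is the \emph{core}. The \emph{excess} is
\[
j(F)=|F|-|V(F)\setminus R| .
\]
It is additive over pieces, and vanishes on branches.

A piece without non-root nodes is a single edge, with excess one and two legs. Any other piece of excess $j$ consists of a spanning tree of its non-root nodes, one edge to a root, and $j$ \emph{surplus edges}. It has at most $j+1$ legs, and it is a branch if $j=0$. Consequently,
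\begin{equation}\label{eq:legs}
\text{the core of $F$ has at most $2j(F)$ legs.}
\end{equation}

\subsection{Two tree series}
A tree $T$ is \emph{planted} at $r$ if $r$ has degree one in $T$. We then abbreviate $t_T=t_T^{\{r\}}$. A \emph{link} $(T,u)$ is a planted tree with a marked node $u\ne r$. Its norm is
\[
\|T,u\|=\max_{x\in\cX}\ \max_{\|\varphi\|_\infty\le1}\big|\tE[W^T\varphi(z_u)\mid z_r=x]\big| .
\]
Summing over the trees on subsets of $[n]$ that are planted at node $1$ and have at most $D$ edges, we define
\[
\psi(x)=\sum_Tt_T(x)^2,\qquad \tau=1\vee\sum_{(T,u)}\|T,u\|^2 .
\]
The small parameters of the proof are
\[
\alpha=\tau^2w+\av{\psi e^\psi},\qquad \beta=230D^4\tau^2w .
\]

\section{Core of the proof}\label{s:core}

Let $f=\sum_{|S|\le D}a_S\Phi_S$, or $f=\sum_{|S|\le D}a_S\widetilde\Phi_S$. Substitute $X_{ij}=W(z_i,z_j)+\xi_{ij}$ and expand, so that $f=\sum_{|H|\le D}g_H(z)\xi^H$. Given $z$, the $\xi_{ij}$ are independent and centered. Hence
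\begin{equation}\label{eq:pars}
\E[f^2]=\sum_H\E[v^Hg_H^2],\qquad\E[f\mid z]=g_\emptyset .
\end{equation}
Our goal is to control $r_H=g_H-a_H$. Set
\[
\gamma=6D\Big[(1+\beta)\big(1+D^2\psi e^{2\sqrt{D\psi}}\big)-1\Big],\qquad Q_H=\prod_{i\in V(H)}\big(1+\gamma(z_i)\big).
\]

\begin{proposition}\label{prop:core}
Let $D\ge2$ and $n\ge12D$, and assume that $D^9\alpha$ is below a small numerical constant. There are weights $p(H,S)\ge0$, with $\sum_{H\subset S}p(H,S)\le20$ for every $S$, such that under either sampling scheme
\begin{equation}\label{eq:core}
\E[r_H^2\mid z_{V(H)}]\le c\,\big(Q_H-1+D^9\alpha\,Q_H\big)\sum_{S\supset H}p(H,S)a_S^2 .
\end{equation}
\end{proposition}

The proof relies on two lemmas. The first one sums over rooted graphs, and the second one handles permutation sampling.

\subsection{Summing over rooted graphs}

\begin{lemma}\label{lem:count}
Assume $\beta\le1$. Let $1\le|R|\le2D$ and $x\in\cX^R$, and let $\varpi_r(m)\ge0$ be weights with $\varpi_r(0)=1$. Then
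\[
\sum_{F\in\cF(R)}(18D^2)^{j(F)}\,t_F^R(x)^2\prod_{r\in R}\varpi_r(m_r)\le\prod_{r\in R}\Big[(1+\beta)\sum_{m\ge0}\varpi_r(m)\frac{\psi(x_r)^m}{m!}-1\Big].
\]
\end{lemma}

\begin{proof}
The function $t_F^R$ is a product over pieces. We first consider a core $F^\circ$ of excess $j\ge1$, and write $t_{F^\circ}$ for its factor.

In each piece with a non-root node, choose a planted spanning tree as in Section~\ref{s:graph}. The remaining $j$ edges of $F^\circ$, including the edges between two roots, are surplus. Mark their non-root endpoints, and then mark the last common ancestors of marked nodes within each tree. There are fewer than $4j$ marks, and every tree carries at least one. No root is marked, since the trees are planted.

For a mark $u$, let $u'$ be its nearest strict ancestor that is a mark or a root. Let $T_u$ consist of the path from $u'$ to $u$, together with the unmarked subtrees hanging from the nodes of this path other than $u'$. The marks are closed under last common ancestors. Hence the links $(T_u,u)$ partition the edges of the trees, and two links can only share marks and roots.

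Fix the labels of the marks and average over the other non-root labels, which can be done separately in each link. Then bound the surplus edges by $w$, and average the absolute value over the marks, descendants first. This gives
\[
\|t_{F^\circ}\|_\infty\le w^j\prod_u\|T_u,u\| .
\]
The core is determined by its links, listed ancestors first, and by its surplus edges. There are at most $3D$ roots and marks. So there are at most $3D$ choices for the node at which a link is planted, and at most $9D^2$ choices for a surplus edge. Therefore
\[
\sum_{F^\circ:\ j(F^\circ)=j}(18D^2)^j\|t_{F^\circ}\|_\infty^2\le(18D^2)^j(9D^2w^2)^j\sum_{\ell<4j}(3D\tau)^\ell\le(\beta/2)^{2j}.
\]
By \eqref{eq:legs}, a core that touches exactly the roots of $R^\circ\subset R$ has $2j\ge|R^\circ|$. These cores thus contribute at most $\beta^{|R^\circ|}$ in total. This also holds for $R^\circ=\emptyset$, where the core is empty.

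The unordered sets of $m$ branches at $r$ contribute at most $\psi(x_r)^m/m!$, and a root outside $R^\circ$ has at least one branch. Writing $B_r=\sum_m\varpi_r(m)\psi(x_r)^m/m!$, the sum in the lemma is at most
\[
\sum_{R^\circ\subset R}\ \prod_{r\in R^\circ}\beta B_r\prod_{r\in R\setminus R^\circ}(B_r-1)=\prod_{r\in R}[(1+\beta)B_r-1].\qedhere
\]
\end{proof}

\subsection{Sampling without replacement}
We use M\"obius inversion on partitions. For finite sets $A$ and $V$,
\begin{equation}\label{eq:mob}
\sum_{x\in A^V\text{ injective}}\varphi(x)=\sum_{\mathcal P}\mu(\mathcal P)\sum_{\substack{x\in A^V\\ \text{constant on the blocks of }\mathcal P}}\varphi(x).
\end{equation}
Here $\mathcal P$ ranges over the partitions of $V$, and $\mu(\mathcal P)=\prod_{B\in\mathcal P}(-1)^{|B|-1}(|B|-1)!$. Note that $|\mu(\mathcal P)|$ counts the permutations whose cycles are the blocks of $\mathcal P$, so that $\sum_{\mathcal P}|\mu(\mathcal P)|=|V|!$. We call a function of several labels \emph{degenerate} if its average over $[n]$ in each variable is zero.

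\begin{lemma}\label{lem:samp}
Let $n\ge12D$ and $I\subset[n]$ with $|I|\le2D$. For $U\subset[n]\setminus I$ with $1\le|U|\le2D$, let $\varphi_U$ be degenerate, with $|\varphi_U(x)|\le b_U\prod_{u\in U}\omega(x_u)$. If $\theta^2:=128D^3\av{\omega^2}\le1/4$, then under either sampling scheme
\[
\E\Big[\Big(\sum_U\varphi_U(z_U)\Big)^2\Bigm|z_I\Big]\le8\theta^2\sum_Ub_U^2 .
\]
\end{lemma}

\begin{proof}
Under independent sampling the terms are orthogonal, and the claim is immediate.

Under permutation sampling, fix $U$ and $U'$. Put $d=|U|+|U'|$ and $m=|U\cup U'|=(d+|U\triangle U'|)/2$. Apply \eqref{eq:mob} to $\varphi_U\varphi_{U'}$, with $A=[n]\setminus z(I)$ and $V=U\cup U'$. Consider a block $\{u\}$ with $u\in U\triangle U'$. By degeneracy, the sum over $x_u\in A$ is minus the sum over $x_u\in z(I)$. After these substitutions, such a block contributes at most
\[
\sum_{x\in z(I)}\omega(x)\le(2Dn\av{\omega^2})^{1/2}.
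\]
Any other block carries $b\ge2$ factors $\omega$, and contributes at most $\sum_x\omega(x)^b\le(n\av{\omega^2})^{b/2}$. There are at least $(n/2)^m$ injections, and $m\le d\le4D$. Thus
\[
|\E[\varphi_U\varphi_{U'}\mid z_I]|\le b_Ub_{U'}\,(2/n)^m\,m!\,(2Dn\av{\omega^2})^{d/2}\le b_Ub_{U'}\,\theta^d\,n^{-|U\triangle U'|/2}.
\]
As $d\ge2$, we have $\theta^d\le4\theta^22^{-d}$. Finally, $2^{-d}n^{-|U\triangle U'|/2}$ is the $(U,U')$ entry of the $n$-th tensor power of
\[
\begin{pmatrix}1&1/(2\sqrt n)\\ 1/(2\sqrt n)&1/4\end{pmatrix}.
\]
This matrix has norm at most $1+1/(3n)$, so its tensor power has norm at most $2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}
In Steps 1 to 3, we take $f=\sum a_S\widetilde\Phi_S$.

\medskip\noindent\textbf{Step 1: Hoeffding decomposition.}
Fix $H\subset S$ and let $F=S\setminus H$. The coefficient of $\xi^H$ in $\widetilde\Phi_S$ is obtained from $W^F$ by replacing $W^C$ with $W^C-\tE W^C$ for each component $C$ of $S$ that is disjoint from $V(H)$.

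Let $\mathsf E_u$ denote averaging over $z_u\in[n]$, and let $\Delta_U=\prod_{u\in U}(\mathrm{Id}-\mathsf E_u)$. Expand $\mathrm{Id}=\prod_{u\notin V(H)}[\mathsf E_u+(\mathrm{Id}-\mathsf E_u)]$. This is a pointwise identity, so it is valid under both sampling schemes. When $F\ne\emptyset$, the term indexed by $U\subset[n]\setminus V(H)$ vanishes unless
\begin{equation}\label{eq:adm}
F\in\cF(R),\qquad\text{where }R=U\cup(V(H)\cap V(F)).
\end{equation}
If \eqref{eq:adm} holds, every centered component meets $U$. The operator $\Delta_U$ then removes the terms containing a constant $\tE W^C$, and what remains is $\Delta_Ut_F^R$. Hence
\[
r_H=\sum_{U\subset[n]\setminus V(H)}\Delta_UG_{H,U},\qquad G_{H,U}=\sum_Fa_{H\cup F}\,t_F^R,
\]
where the last sum runs over the graphs $F$ that are edge-disjoint from $H$, satisfy \eqref{eq:adm}, and have $|H\cup F|\le D$.

\medskip\noindent\textbf{Step 2: Choice of the weights.}
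Let $\varpi(0)=1$ and $\varpi(m)=D^{m+1}/m!$ for $m\ge1$. When \eqref{eq:adm} holds, define
\[
p(H,U,S)^{-1}=(6D)^{|R|}(18D^2)^{j(F)}\prod_{r\in R\setminus U}\varpi(m_r).
\]
We claim that $\sum_{H,U}p(H,U,S)\le6$ for every $S$.

All the edges of $S$ at a non-root node of $F$ belong to $F$. Hence $F$ is the union of those pieces of $S$, cut at $R$, that contain a leg of $F$. All the edges of $S$ at a node of $U$ also belong to $F$. So, given $S$, the pair $(H,U)$ is determined by $R$, $U$, the legs of the core, and the legs of the branches at the nodes of $R\setminus U$.

For a given excess $j$, \eqref{eq:legs} leaves at most $(2D+1)^{2j}\le(9D^2)^j$ choices for the legs of the core. At a node of $R\setminus U$, the choices of branch legs have total weight at most $\sum_{m=0}^D\binom Dm/\varpi(m)\le2$. Each of the at most $2D$ nodes of $S$ is outside $R$, in $U$, or in $R\setminus U$. The total weight is therefore at most
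\[
\sum_{j\ge0}2^{-j}\Big(1+\frac{1+2}{6D}\Big)^{2D}\le2e\le6 .
\]

\medskip\noindent\textbf{Step 3: Cauchy--Schwarz.}
Let $A_{H,U}=\sum_Sp(H,U,S)a_S^2$ and $\gamma_0=6D[(1+\beta)e^\psi-1]$. We apply Lemma~\ref{lem:count} with $\varpi_r=\varpi$ on $R\setminus U$ and $\varpi_r\equiv1$ on $U$. Since $\sum_{m\ge1}y^m/(m!)^2\le ye^{2\sqrt y}$, summing over $R\setminus U\subset V(H)$ gives
\[
G_{H,U}^2\le A_{H,U}\sum_F\frac{(t_F^R)^2}{p(H,U,H\cup F)}\le A_{H,U}\Big[Q_H\prod_{u\in U}\gamma_0(z_u)-\1\{U=\emptyset\}\Big].
\]
This holds for all values of the labels. With $\omega=\sqrt{\gamma_0}+\av{\sqrt{\gamma_0}}$, it follows that
\[
|\Delta_UG_{H,U}|\le(A_{H,U}Q_H)^{1/2}\prod_{u\in U}\omega(z_u),\qquad\av{\omega^2}\le4\av{\gamma_0}\le cD^5\alpha .
\]
Lemma~\ref{lem:samp}, with $I=V(H)$, now yields
\begin{equation}\label{eq:core0}
\E[r_H^2\mid z_{V(H)}]\le2(Q_H-1)A_{H,\emptyset}+cD^8\alpha\,Q_H\sum_{U\ne\emptyset}A_{H,U}.
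\end{equation}
This proves \eqref{eq:core} for $(\widetilde\Phi_S)$, with the weights $p_0(H,S)=\sum_Up(H,U,S)$.

\medskip\noindent\textbf{Step 4: From $\widetilde\Phi$ to $\Phi$.}
For connected $C$, let $\delta_C=\tE X^C-\E X^C$. The polynomial $\sum_C\delta_C\widetilde\Phi_C$ has mean $-\|\delta\|_2^2$. Applying \eqref{eq:core0} to it with $H=\emptyset$, we get $\|\delta\|_2^4\le cD^8\alpha\|\delta\|_2^2$. Hence $\|\delta\|_2^2\le cD^8\alpha$.

Now write $\sum a_S\Phi_S=\sum\tilde a_S\widetilde\Phi_S$. We have $\tilde a_H=\sum_Sa_S\prod_{C}\delta_C$, where $S$ is obtained by adding $\ell\ge0$ new components $C$ to $H$. For such pairs let $p_1(H,S)=D^{-\ell}$, and otherwise let $p_1(H,S)=0$. Then $\sum_Hp_1(H,S)\le(1+1/D)^D\le e$. By Cauchy--Schwarz,
\[
(\tilde a_H-a_H)^2\le\big(e^{D\|\delta\|_2^2}-1\big)\sum_Sp_1(H,S)a_S^2\le cD^9\alpha\sum_Sp_1(H,S)a_S^2 .
\]
In particular $\tilde a_H^2\le c\sum_Sp_1(H,S)a_S^2$. We split $r_H=(g_H-\tilde a_H)+(\tilde a_H-a_H)$ and apply \eqref{eq:core0} to the first term. This gives \eqref{eq:core} with
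\[
p(H,S)=p_1(H,S)+\sum_{S'}p_0(H,S')p_1(S',S),
\]
whose sum over $H$ is at most $7e\le20$. \qed

\section{Discussion}

\subsection{Flexibility of the method}
Theorem~\ref{thm:gen} below applies to every matrix $\Theta$, with entries of either sign. It reduces almost orthonormality to bounds on two tree series, which are always computed under independent sampling. No separate moment condition is needed for permutations. For example, suppose that $\Theta$ has entries in $[0,\lambda]$ and that all its row sums equal $\lambda\rho n$, as in seriation on a circle. Then $\psi=0$ after recentering, and the proof in Appendix~\ref{a:models} gives parts (a) and (c) of Theorem~\ref{thm:main} up to $s=1$.

\subsection{What remains open}
We have not found the exact constant for (TS). The gap between $0.9$ and $1$ comes from the labels near the two ends of $[n]$, which have a smaller expected degree. We also need $w$ to be small, which at constant $s$ means $k\gg\sqrt n$. Finally, the exponent $11$ is not optimized.

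\appendix

\section{Almost orthonormality under general conditions}\label{a:gen}

Let $v_*=1\vee\max v$ and $\zeta_\pm=\max_x\av{(v(x,\cdot)-1)_\pm}$, where $(\cdot)_\pm$ denote the positive and negative parts.

\begin{theorem}\label{thm:gen}
There is a numerical constant $c$ such that the following holds for any $\Theta$ and $q_0$, either sampling scheme, $D\ge2$ and $n\ge12D$. Each statement is valid, for both $\Phi$ and $\widetilde\Phi$, provided that $\eta^2:=cD^9\Xi\le1/4$.
\begin{itemize}
\item[(a)] $(\Phi_S)$ is $\eta$-orthonormal, with $\Xi=v_*^{\sqrt{2D}}\big(\tau^2w+\av{\psi e^{\psi+2\sqrt{D\psi}}}+\zeta_++\zeta_-\big)$.
\item[(b)] If $\nu_H\le8\nu_S$ whenever $H\subset S$ and $|S|\le D$, then $(\Phi_S/\sqrt{\nu_S})$ is $\eta$-orthonormal, with $\Xi=\tau^2w+\max\psi$.
\item[(c)] $(\Phi_S)$ satisfies the lower bound in \eqref{eq:AO}, with $\Xi=\alpha+\zeta_-$.
\end{itemize}
In each case, $\Var(\E[f\mid z])\le\eta^2\Var(f)$ for all $f$ of degree at most $D$.
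\end{theorem}

\begin{proof}
In each case $\alpha\le2\Xi$, and $D^9\Xi$ is as small as we wish. So Proposition~\ref{prop:core} applies, and
\[
\gamma\le cD^5\tau^2w+12D^3\psi e^{2\sqrt{D\psi}}.
\]
Given at most $2D$ other labels, a label has density at most $2$ with respect to the uniform law. Since $v^H\wedge1\ge1-\sum_{ij\in H}(v(z_i,z_j)-1)_-$, we get
\begin{equation}\label{eq:vlow}
\E[v^H\wedge1]\ge1-2D\zeta_- .
\end{equation}
For any nonnegative functions $\pi_H$ of $z_{V(H)}$, the triangle inequality gives
\begin{equation}\label{eq:tri}
\bigg|\Big(\sum_H\E[\pi_Hg_H^2]\Big)^{1/2}-\Big(\sum_Ha_H^2\,\E\pi_H\Big)^{1/2}\bigg|\le\Big(\sum_H\E[\pi_Hr_H^2]\Big)^{1/2}.
\end{equation}

(a) Every graph with at most $D$ edges has a node of degree at most $\sqrt{2D}$. We can thus order $V(H)$ so that each node $i$ has at most $\sqrt{2D}$ earlier neighbors $i'$. The factor of $v^HQ_H$ attached to $i$ satisfies
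\[
(1+\gamma(z_i))\prod_{i'}v(z_{i'},z_i)\le1+v_*^{\sqrt{2D}}\Big(\gamma(z_i)+\sum_{i'}(v(z_{i'},z_i)-1)_+\Big).
\]
Its expectation given the earlier labels is at most $1+cD^5\Xi$. Hence $\E[v^HQ_H]\le1+cD^6\Xi$. With \eqref{eq:vlow}, this shows that $|\nu_H-1|$ and $\E[v^H(Q_H-1)]$ are at most $cD^6\Xi$. By \eqref{eq:core}, $\sum_H\E[v^Hr_H^2]\le cD^9\Xi\|a\|_2^2$. We conclude from \eqref{eq:pars} and \eqref{eq:tri} with $\pi_H=v^H$.

(b) Here $Q_H\le1+cD^6\Xi$ pointwise. Therefore
\[
\sum_H\E[v^Hr_H^2]\le cD^9\Xi\sum_{H\subset S}\nu_H\,p(H,S)a_S^2\le160\,cD^9\Xi\sum_S\nu_Sa_S^2,
\]
and we conclude as in (a).

(c) Take $\pi_H=(v^H\wedge1)\1\{\psi(z_i)\le D^{-4}\text{ for all }i\in V(H)\}$, so that $\E f^2\ge\sum_H\E[\pi_Hg_H^2]$. By \eqref{eq:vlow} and Markov's inequality, $\E\pi_H\ge1-2D\zeta_--2D^5\alpha$. When $\pi_H\ne0$, every $i\in V(H)$ satisfies
\[
\gamma(z_i)\le cD^5\tau^2w+cD^3\psi(z_i)\le c/D .
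\]
Then $Q_H\le c$ and $Q_H-1\le c\sum_i\gamma(z_i)$, so that $\E[\pi_H(Q_H-1)]\le cD^6\alpha$. Thus $\sum_H\E[\pi_Hr_H^2]\le cD^9\alpha\|a\|_2^2$, and \eqref{eq:tri} gives the claim.

Finally, $\|a\|_2^2\le16\,\E f^2$ in all three cases, because $\nu_S\ge\nu_\emptyset/8=1/8$ in (b). By \eqref{eq:pars} and \eqref{eq:core} with $H=\emptyset$,
\[
\Var(\E[f\mid z])\le\E r_\emptyset^2\le cD^9\alpha\|a\|_2^2\le\eta^2\,\E f^2,
\]
if the constant in $\eta$ is large enough. It remains to replace $f$ by $f-\E f$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:est} and of Proposition~\ref{prop:raw}}\label{a:models}

\subsection{Bounding the tree series}
Suppose that $\Theta$ has entries in $[0,\lambda]$ and row sums over $[n]$ at most $\lambda\rho n$. Let
\[
(P\varphi)(x)=\frac1{\lambda\rho n}\sum_{y\in[n]}\Theta_{xy}\varphi(y),\qquad h=1-P1\in[0,1].
\]
Then $\av{W(x,\cdot)\varphi}=w\rho\,(M\varphi)(x)$, where $M$ depends on the reference density.
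\begin{itemize}
\item If $q_0=q$, then $M=P$, and we set $\chi=1$.
\item If $q_0=q+\lambda\rho$, then $M\varphi=P\varphi-\av\varphi$. We let $\chi\in[0,1]$ be any upper bound on both $\|Ph\|_\infty$ and $\av h$.
\end{itemize}

\begin{lemma}\label{lem:trees}
If $s\le1$ and
\begin{equation}\label{eq:crit}
s^2e^{1-s^2}\big[1+\chi^2(e^{s^2}-1)\big]\le1,
\end{equation}
then $\tau\le4D$ and $\psi\le1\wedge es^2$.
\end{lemma}

\begin{proof}
Let $I(\varphi)$ be the smallest interval containing $0$ and the range of $\varphi$. Let $\|\varphi\|_*=\max\varphi_++\max\varphi_-$ be its length. We have $\|\varphi\|_\infty\le\|\varphi\|_*\le2\|\varphi\|_\infty$. Splitting into positive and negative parts shows that $\|\varphi\varphi'\|_*\le\|\varphi\|_*\|\varphi'\|_*$. The values of $P\varphi$ and the number $\av\varphi$ lie in $I(\varphi)$. Likewise, the values of $P(h\varphi)$ and the number $\av{h\varphi}$ lie in $\chi I(\varphi)$. Translating an interval by minus one of its points gives an interval that contains $0$. Hence
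\begin{equation}\label{eq:contr}
\|M\varphi\|_*\le\|\varphi\|_*,\qquad\|M(h\varphi)\|_*\le\chi\|\varphi\|_* .
\end{equation}

To evaluate a planted tree, let each non-root node multiply the functions received from its children, apply $M$, and send the result to its parent. A marked node also includes $\varphi$ in its product. The root receives $(w\rho)^{-|T|}t_T$, or its analogue with $\varphi$. An unmarked leaf sends $M1$, which equals $-h$ in the recentered case.

Let $N(T)$ be the number of non-root nodes that have a leaf child. Let $N(T,u)$ be the number of those that have a leaf child other than $u$. By \eqref{eq:contr}, with $0^0=1$,
\begin{equation}\label{eq:tree}
|t_T|\le(w\rho)^{|T|}\chi^{N(T)},\qquad\|T,u\|\le2(w\rho)^{|T|}\chi^{N(T,u)} .
\end{equation}
A planted tree with $m$ edges has $m$ non-root nodes, and $\binom{n-1}m(w\rho)^{2m}\le s^{2m}/m!$. Both series are therefore bounded by exponential generating functions in $s^2$.

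The set of leaf children of a node has generating function $A=1+\chi^2(e^{s^2}-1)$. Let $y$ be the generating function of the planted trees with at least two edges, weighted by $\chi^{2N(T)}$. Sorting them by height, $y$ is the limit of the iterates of $y\mapsto s^2(Ae^y-1)$ started at $0$. By \eqref{eq:crit}, this map preserves $[0,1-s^2]$. Hence
\[
\psi\le s^2+y=s^2Ae^y\le1 .
\]
Since $A\le e^{s^2}$, we also have $s^2Ae^y\le es^2$. In a link, each non-root node of the path from the root to the mark contributes $s^2Ae^y\le1$. This path has length at most $D$, so $\tau\le4D$.
\end{proof}

The left-hand side of \eqref{eq:crit} increases with $s\in[0,1]$. We check that \eqref{eq:crit} holds at $s_*$, and that $\av\psi\le4\rho$ for $s\le s_*$.

\medskip\noindent\textbf{Hidden subclique.} With $\chi=1$, \eqref{eq:crit} reads $es^2\le1$. Since $\psi$ vanishes outside $[k]$, we have $\av\psi\le\rho$.

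\medskip\noindent\textbf{Stochastic block model.} Here $h=0$ on $[n]$, so we take $\chi=0$, and \eqref{eq:crit} holds for $s\le1$. Moreover $\psi=0$ on $[n]$.

\medskip\noindent\textbf{T\oe plitz seriation.} We may assume $\rho\le1/2$. The function $h$ is supported on the first and last $k/2$ positions of $[n]$, and no window of $k+1$ consecutive positions meets both sets. Its sum over each set is $\sum_{i\le k/2}i/(k+1)\le(k+1)/8$. Hence $Ph\le1/8$ and $\av h\le\rho/4\le1/8$, and we take $\chi=1/8$. At $s=0.9$, the left-hand side of \eqref{eq:crit} is at most $0.9795\times1.0196<1$.

To bound $\av\psi$, let $T$ be planted at $r$ with at least two edges, and write $\av{|t_T|}=\tE[W^T\operatorname{sign}t_T(z_r)]$. Evaluate this expression by planting $T$ at another leaf, with neighbor $u$, and marking $r$. Every node other than $u$ that is counted in $N(T)$ still has an unmarked leaf child. So the product $g$ formed at $u$ has $\|g\|_*\le2\chi^{N(T)-1}$. By symmetry of $P$, $\av{Mg}=-\av{hg}$. Therefore
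\[
\av{|t_T|}\le16\av h(w\rho)^{|T|}\chi^{N(T)} .
\]
This also holds for a single edge. Multiplying by \eqref{eq:tree} and summing gives $\av\psi\le16\av h(s^2+y)\le4\rho$.

\subsection{Conclusion of the proofs}

\noindent\textbf{Theorem~\ref{thm:main}(a) and (c).} The condition $\eta\le1/2$ forces $\rho\le1/2$ and $n\ge12D$, since $\rho\ge1/n$. The map $p\mapsto p(1-p)$ is $1$-Lipschitz on $[0,1]$, so $|v-1|\le|W|/\sigma$. Hence $v_*\le1+L$ and $\zeta_\pm\le2\rho L$. In (HS), $v=1$ outside $[k]^2$, so we also have $\zeta_-\le\rho$. We insert these bounds in Theorem~\ref{thm:gen}(a) and (c), together with $\tau\le4D$, $\psi\le1\wedge es^2$ and $\av\psi\le4\rho$.

\medskip\noindent\textbf{Theorem~\ref{thm:main}(b).} We have $\psi=0$ and $n\ge8D^2\ge12D$, so we only need to check that $\nu_H\le8\nu_S$. Write
\[
v=\bar v+b\,(\1\{\text{same block}\}-\rho),\qquad\bar v=1-\tE[W(z_1,z_2)^2]\in[1-w^2,1].
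\]
Suppose first that $b\ge0$, and identify the blocks with $\mathbb Z/(n/k)\mathbb Z$. The function $\1\{\text{same block}\}-\rho$ is $\rho$ times the sum of the nontrivial characters, evaluated at the difference of the two blocks. Its product over the edges of any graph therefore has a nonnegative expectation under $\tE$. Expanding $v^S$, we see that $\bar v^{-|S|}\tE v^S$ is nondecreasing in $S$.

Suppose next that $b<0$. Then $q\le1/2<q+\lambda$, so $|1-2q_0|\le2\lambda$, and \eqref{eq:Wv} gives $v\ge1-3w^2$. In both cases,
\[
\tE v^H\le(1-3w^2)^{-D}\,\tE v^S\le2\,\tE v^S .
\]
Finally, consider any assignment of $m\le2D$ nodes to blocks. The ratio of its probabilities under permutation and independent sampling lies between $1-m^2/(2k)\ge1/2$ and $n^m/(n)_m\le2$. Hence $\nu_H\le8\nu_S$, and Theorem~\ref{thm:gen}(b) applies.

\medskip\noindent\textbf{Proposition~\ref{prop:raw}.} Lemma~\ref{lem:trees} with $\chi=1$ gives $\tau\le4D$ and $\psi\le es^2$. As $W\ge0$ and $q_0\le1/2$, we have $v\ge1-w^2$, so that $\nu_H\le2\nu_S$. Theorem~\ref{thm:gen}(b) applies again.

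\medskip\noindent\textbf{Theorem~\ref{thm:est}.} By the last statement of Theorem~\ref{thm:gen},
\[
\operatorname{Cov}(f,x)^2\le\Var(\E[f\mid z])\Var(x)\le\eta^2\Var(f)\Var(x).
\]
Thus $\E(f-x)^2\ge\Var(f)-2\operatorname{Cov}(f,x)+\Var(x)\ge(1-\eta^2)\Var(x)$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

In (a), (b) and (c), we take $f=\sum_{S\in\mathcal S}\Phi_S$, where $\mathcal S$ is a permutation-invariant family of $N$ connected graphs with $m\le D$ edges. Then $\|a\|_2^2=N$, and for $H\ne\emptyset$,
\[
g_H=\sum_{S\in\mathcal S:\,S\supset H}W^{S\setminus H}.
\]
We bound $\E f^2$ from below by keeping some of the terms in \eqref{eq:pars}. Each edge belongs to $N_1=mN/\binom n2$ members of $\mathcal S$.

We always have $m=O(\log^2n)$. In (HS), it follows that $v^H\ge(1-w^2)^m=1-o(1)$. Moreover, any $i\le m+1$ given nodes all lie in the subclique with probability $(1-o(1))\rho^i$. Below, $\gtrsim$ hides constants that depend on $s$.

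\medskip\noindent\textbf{(a)} Let $\mathcal S$ consist of all trees with $m$ edges. By Cayley's formula, $N=\binom n{m+1}(m+1)^{m-1}$. We keep the terms where $H$ is a single edge, and restrict to the event that both its endpoints lie in the subclique. Jensen's inequality on this event gives
\[
\frac{\E f^2}N\gtrsim\frac1N\binom n2\rho^2N_1^2(w\rho)^{2m-2}\gtrsim\rho^2\,\frac{m^2(m+1)^{m-1}}{(m+1)!}s^{2m}\gtrsim\frac{\rho^2(es^2)^m}{\sqrt m}.
\]
This diverges when $m$ is a large multiple of $\log n$.

\medskip\noindent\textbf{(b)} Let $\mathcal S$ consist of all stars with $m$ edges, so that $N=n\binom{n-1}m$. Let $i=\lfloor s\sqrt m\rfloor$. We keep the stars $H$ with $m-i$ edges, and restrict to the event that the center lies in the subclique. Then
\[
\frac{\E f^2}N\gtrsim\rho\,\frac{\binom{n-1}{m-i}}{\binom{n-1}m}\binom{n-1-m+i}i^2(w\rho)^{2i}\gtrsim\rho\binom mi\frac{s^{2i}}{i!}=\rho\,e^{(2+o(1))s\sqrt m}.
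\]
This diverges when $m$ is a large multiple of $\log^2n$.

\medskip\noindent\textbf{(c)} Let $\mathcal S$ consist of all cycles $C$ of an even length $m\asymp\log n$, so that $N=(n)_m/(2m)$. We first show that $\E W^C\ge(w\rho)^m$ for large $n$. We view $P$ and $M=P-\1\1^{\mathsf T}/n$ as $n\times n$ matrices, so that $W=w\rho nM$.

At least $n/2$ rows of $P^{m/2}$ are probability vectors supported on at most $m\rho n$ points. In (TS), these are the rows at distance more than $mk/4$ from the ends. Hence $\tr P^m\ge1/(2m\rho)$. The eigenvalues of $M$ interlace those of $P$ from below, and $\|P\|_{op}\le1$. So $\tr M^m\ge1/(2m\rho)-1\to\infty$. Since $\tE W^C=(w\rho)^m\tr M^m$, the claim holds under independent sampling.

Under permutation sampling we use \eqref{eq:mob}, in which the finest partition gives $\tr M^m$. By \eqref{eq:contr}, every positive power of $M$ has absolute row sums at most $2$ and entries at most $2/(\rho n)$ in absolute value. Consider a partition with $m-j$ blocks, of which $b$ are not singletons, so that $1\le b\le j$. These $b$ blocks cut the cycle into $b+j$ arcs, each of which gives a power of $M$. Use the row bound on $b-1$ arcs forming a spanning tree of these blocks, and the entry bound on the other $j+1$ arcs. The term is then at most $n4^j(\rho n)^{-j-1}$. A permutation with $m-j$ cycles is a product of $j$ transpositions, so there are at most $m^{2j}$ of them. The total correction is at most
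\[
\rho^{-1}\sum_{j\ge1}\Big(\frac{4m^2}{\rho n}\Big)^j=o\Big(\frac1{m\rho}\Big),
\]
which proves the claim.

For a single edge $H$, we have $\E[g_HW^H]=N_1\E W^C$ and $|W|\le1$. Hence $\E g_H^2\ge N_1^2(w\rho)^{2m}$. As $\lambda\to0$, we also have $v\ge q\ge1/n$. Summing over the edges gives $\E f^2/N\ge s^{2m}/n^3$. In (SBM), the row averages of $v$ are at most $1$, so $\nu_C\le2\tr[(v/n)^m]\le2n$. Both statements follow when $m$ is a large multiple of $\log n$.

\medskip\noindent\textbf{(d)} Let $f_1$ and $f_2$ be the sums of $\Phi_S$ over the $\binom n2$ edges and over the $(n-2)\binom n2$ paths with two edges. Since $Y^\star_{ij}-q=\sigma(X_{ij}+s/\sqrt n)$, the two polynomials of~\cite{CGGV} are positive multiples of
\[
f_1\qquad\text{and}\qquad f_2+\frac{2(n-2)s}{\sqrt n}f_1 .
\]
Both are centered. By Theorem~\ref{thm:main}(a) with $D=2$, their correlation is, up to $o(1)$, the cosine between their coefficient vectors. This cosine tends to $2s/\sqrt{1+4s^2}$. \qed

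\section{Proof of Theorem~\ref{thm:test}}

Let $e_S=\E_{H_1}\widetilde\Phi_S$. Since $\lambda\le q$, the parameter $L$ is bounded. We apply Theorem~\ref{thm:main}(a) at a fixed degree $D_0$ and Theorem~\ref{thm:main}(c) at degree $D$. This gives
\begin{equation}\label{eq:sand}
(1-o(1))\sum_{|S|\le D_0}e_S^2\le\Adv_{\le D}^2\le(1+o(1))\sum_{|S|\le D}e_S^2 .
\end{equation}
Take $\cX=[n]\cup\{0\}$, and extend $\Theta$ by a zero row and column. Let $\check z_i=0$ if node $i$ is erased, and $\check z_i=z_i$ otherwise. Lemmas~\ref{lem:count} and~\ref{lem:trees} apply on $\cX$, with the same values of $\chi$. Step 1 of the proof of Proposition~\ref{prop:core}, with $H=\emptyset$, shows that for $S\ne\emptyset$,
\[
e_S=\sum_{U:\,S\in\cF(U)}e_{S,U},\qquad e_{S,U}=\E\big[(\Delta_Ut_S^U)(\check z_U)\big].
\]

\medskip\noindent\textbf{Step 1: Means of degenerate functions.}
Fix $J$ and put
\[
\cL\varphi=\frac\epsilon n\sum_{x\in J}(\varphi(0)-\varphi(x)).
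\]
Let $g$ be a degenerate function on $\cX^U$, with values in a Euclidean space and with $d=|U|\le2D$. Suppose that $\|g(x)\|\le\prod_u\omega(x_u)$. Set
\[
b_1=2\epsilon\rho\sqrt n\,\|\omega\|_\infty,\qquad b_2=d\big(\av{\omega^2}^{1/2}+\sqrt\rho\,\|\omega\|_\infty\big).
\]
Under independent sampling, $\E[g(\check z_U)\mid J]=\cL^{\otimes U}g$, which has norm at most $n^{-d/2}b_1^d$. Under permutation sampling,
\begin{equation}\label{eq:H1}
\Big\|\E[g(\check z_U)\mid J]-\frac{n^d}{(n)_d}\cL^{\otimes U}g\Big\|\le2n^{-d/2}\big[(b_1+b_2)^d-b_1^d\big].
\end{equation}
To see this, average over the erasures and apply \eqref{eq:mob} with $A=[n]$. By degeneracy, a singleton block acts as $n\cL$, and so contributes at most $\sqrt n\,b_1$. A block of size $i\ge2$ contributes at most $\sum_{x\in[n]}(\omega(x)+\|\omega\|_\infty\1\{x\in J\})^i\le(\sqrt n\,b_2/d)^i$. The partitions of a given set $B$ of non-singleton nodes have total weight at most $|B|!\le d^{|B|}$. Summing over $B\ne\emptyset$ and using $(n)_d\ge n^d/2$ proves \eqref{eq:H1}.

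\medskip\noindent\textbf{Step 2: Large graphs are negligible.}
Fix $\theta>0$ with $(1+\theta)^2s\le s_*$. The bounds of Lemmas~\ref{lem:count} and~\ref{lem:trees}, and the bound $\av\psi\le4\rho$, only involve the kernel $W$. We may thus apply them to $(1+\theta)^2W$, with $\varpi_r\equiv1$. With $\beta$ and $\psi$ defined from this kernel, the vector $G_U=((1+\theta)^{2|S|}t_S^U)_{S\in\cF(U)}$ satisfies
\[
\|G_U(x)\|^2\le\prod_{u\in U}\big[(1+\beta)e^{\psi(x_u)}-1\big].
\]
So Step 1 applies to $g=\Delta_UG_U$, with $\|\omega\|_\infty=O(1)$ and $\av{\omega^2}=O(D^6w+\rho)$. Then $b_1=O(1)$ and $b_2=o(1)$. Averaging over $J$, we find a constant $K$ such that
\[
\sum_{S\in\cF(U)}(1+\theta)^{4|S|}e_{S,U}^2\le(K/n)^{|U|}.
\]
As $|V(S)|\le2|S|$, Cauchy--Schwarz gives $e_S^2\le(1+\theta)^{2|S|}\sum_U\theta^{-|U|}e_{S,U}^2$. Therefore
\begin{equation}\label{eq:tight}
\sum_{|S|\le D}(1+\theta)^{2|S|}e_S^2\le\sum_{U\subset[n]}\Big(\frac K{\theta n}\Big)^{|U|}\le e^{K/\theta}.
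\end{equation}

\medskip\noindent\textbf{Step 3: Graphs of a fixed shape.}
Let $S$ have a fixed shape with $m$ nodes, and let $j$ be its excess with respect to $U$. We have $\av{|W(x,\cdot)|}\le2s/\sqrt n$ for all $x\in\cX$. Averaging along a spanning forest rooted in $U$ gives $t_S^U=O(w^jn^{-(m-|U|)/2})$. By Step 1 with a constant $\omega$, it follows that $e_{S,U}=O(w^jn^{-m/2})$. Thus only $j=0$ matters. In that case $S$ is a forest, and $U$ has exactly one node $u$ in each tree $C$.

Let $\varphi_{C,u}=n^{|C|/2}t_C^{\{u\}}$. It is a product of functions $n^{|T|/2}t_T$ over the branches $T$ at $u$. Each of these is $O(\sqrt\psi)$, because $T$ has order $n^{|T|}$ copies planted at a given node. Hence $\varphi_{C,u}$ is bounded, and $\av{\varphi_{C,u}^2}\to0$. We apply Step 1 to $\prod_C(\varphi_{C,u}-\av{\varphi_{C,u}})$, for which $b_2=o(1)$, and sum over $U$. This gives
\[
n^{m/2}e_S=\1\{S\text{ is a forest}\}\ \E_J\Big[\prod_C\mu_C\Big]+o(1),\qquad\mu_C=\sqrt n\sum_{u\in V(C)}\cL\varphi_{C,u}.
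\]

In (HS), $\varphi_{C,u}$ equals $s^{|C|}$ on $J$ and vanishes at $0$. So $\mu_C\to\bar\mu_C=-\kappa|V(C)|s^{|C|}$.

In (SBM) and (TS), each $x\in[n]$ belongs to $J$ with probability at most $\rho$. Hence $(\rho n)^{-1}\sum_{x\in J}\varphi_{C,u}(x)\to0$ in probability, while $|J|/(\rho n)\to1$ in probability. At the label $0$, we have $(M\varphi)(0)=-\av\varphi$. A branch that is a single edge thus contributes $-s$ to $\varphi_{C,u}(0)$, and any other branch contributes $O(\av{\sqrt\psi})=o(1)$. So $\mu_C$ converges in probability to $\bar\mu_C$, which equals $-2\kappa s$ for an edge, $\kappa(-s)^{|C|}$ for a larger star, and $0$ for any other tree.

The $\mu_C$ are bounded, so $n^{m/2}e_S\to\prod_C\bar\mu_C$ for every forest.

\medskip\noindent\textbf{Step 4: Summation.}
We let $n\to\infty$ and then $D_0\to\infty$ in \eqref{eq:sand}, and use \eqref{eq:tight} for the tail. By the exponential formula for labeled forests,
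\[
\Adv^2_{\le D}\longrightarrow\exp\Big(\sum_{m\ge2}\frac1{m!}\sum_{C\text{ tree on }[m]}\bar\mu_C^2\Big).
\]
In (HS), Cayley's formula gives the exponent $\kappa^2\sum_{m\ge2}m^ms^{2m-2}/m!$. In (SBM) and (TS), there are $m$ stars on $[m]$ for $m\ge3$. The exponent is then
\[
2\kappa^2s^2+\kappa^2\sum_{m\ge3}\frac{s^{2m-2}}{(m-1)!}=\kappa^2\big(e^{s^2}-1+s^2\big).
\]
This concludes the proof. \qed

\end{document}
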